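\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bA}{\overline{A}}
\newcommand{\bK}{\overline{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\define}{\stackrel{\Delta}{=}}

\title{Accelerated Exact Diffusion with Balanced Policies is Near-Optimal on Every Undirected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work compares exact diffusion with the best algorithm that can be designed for a given network. The network is static, undirected and known. The $N$ local costs are convex and smooth, their sum is strongly convex, and no agent accounts for more than half of the total smoothness. For every such network we construct a locally balanced left-stochastic combination policy. With this policy, an accelerated form of exact diffusion broadcasts one vector per agent per round and reaches high accuracy in $O(\sqrt{\log N/\log\log N})$ times the optimal worst-case number of rounds. The optimum is taken over all randomized first-order algorithms with dimension-independent guarantees, even those that send messages of unlimited size. The factor is constant on planar graphs and on graphs that exclude a fixed minor. The number of gradient evaluations has the same order as in Nesterov's centralized method. In comparison, the guarantees of optimal doubly-stochastic gossip methods and of spanning-tree methods can both be off by a power of $N$ on the same network. We also show that no nonnegative policy can improve the order of the factor in our guarantee: on some networks, negative weights improve the guarantee by that factor.
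\end{abstract}

\section{Introduction and Motivation}

Consider $N$ agents placed at the vertices of a fixed, connected, undirected graph $G$. Their common goal is to compute
\begin{equation}\label{prob}
w^o=\arg\min_{w\in\RR^M}\ \sum_{k=1}^N J_k(w),
\end{equation}
where each $J_k$ is convex and smooth and the sum is strongly convex. Only agent $k$ can evaluate $J_k$ and its gradient, and information travels along one edge per round. We count the rounds needed to reach accuracy $\epsilon$, and write $\kappa$ for the condition number.

Two families of methods solve \eqref{prob} at a linear rate. In the first, agents repeatedly combine the iterates of their neighbors with the weights of a matrix $A$. Examples are EXTRA \cite{extra}, gradient tracking \cite{diging}, exact diffusion \cite{ed1,ed2} and the closely related NIDS \cite{nids}. For a symmetric doubly-stochastic $A$ with second eigenvalue $\lambda_2$, accelerated methods need $O(\sqrt{\kappa/(1-\lambda_2)}\log(1/\epsilon))$ rounds \cite{scaman,kovalev}. In the second family, gradients are summed along a spanning tree and fed to Nesterov's method \cite{nesterov}. This takes $O(D\sqrt\kappa\log(1/\epsilon))$ rounds on a graph of diameter $D$ \cite{scaman}.

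Both bounds have been matched by lower bounds \cite{scaman}. However, the first lower bound selects a worst graph with the given spectral gap, and the second selects a worst distribution of smoothness among the agents. Recent refinements also use specially built networks \cite{yarmoshik}. For a prescribed graph with prescribed smoothness constants, both guarantees can be far from the truth. Example~1 below gives a tree on which each is too large by a factor of order at least $N^{1/3}$.

Yuan, Ying, Zhao and Sayed \cite{ed1} designed exact diffusion for a class of matrices larger than the symmetric doubly-stochastic ones, namely the \emph{locally balanced} left-stochastic policies. They stressed two benefits: the method exchanges a single vector per iteration, and its policy can adapt to an uneven topology. In their simulation of a network with two hubs, the averaging rule is almost three times faster than the Metropolis rule. Later work analyzed an advantage of such matrices for weighted learning problems \cite{rowstoch}, and found numerically that the weights with the best spectral gap need not be the best for optimization \cite{colla}. There is a parallel in the theory of Markov chains. The fastest chain with uniform stationary law \cite{bdx} is slowed by vertex bottlenecks, whereas an almost uniform reversible chain always achieves relaxation time $O(D^2)$ \cite{otz}.

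These results leave open how much balanced policies can achieve. Can one matrix of local weights, used with one vector per round, compete on every network with all conceivable algorithms? A competitor may route individual gradients, use a hierarchy of coordinators, or forward everything it has seen in every round. We show that all of these abilities together save at most a factor of order $\sqrt{\log N/\log\log N}$.

\subsection{Contributions}

There are three contributions, all under Assumption~\ref{ass} below.

First, we attach to each balanced policy an index $R(A)$, which takes over the role of the spectral gap. We develop an accelerated exact diffusion strategy that needs $O(R(A)\log(1/\epsilon))$ rounds and $O(\sqrt\kappa\log(1/\epsilon))$ gradients per agent.

Second, we choose the policy by semidefinite programming and prove that the resulting algorithm is near-optimal on the network at hand (Theorem~\ref{main}). This is the main result. Its proof converts a certificate that \emph{no good policy exists} into a problem that is hard for \emph{every algorithm}.

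Third, we determine the worst-case loss in this conversion: it is of order $\sqrt{\log N/\log\log N}$. The upper bound needs a comparison between the variances of vector-valued and real-valued Lipschitz functions on a graph. Their largest values were known to differ by a factor $O(\log N)$ \cite{sammer,mt}. Lemma~\ref{spread} improves this to the sharp order $\log N/\log\log N$. The matching lower bound comes from networks on which a policy with negative weights has a much smaller index than any nonnegative policy.

Section~\ref{sec-setting} introduces the model and the policy and states the main theorem. Section~\ref{sec-alg} develops the algorithm, Section~\ref{sec-design} bounds the index of the policy, and Section~\ref{sec-lower} proves the lower bound. Section~\ref{sec-ex} contains the two separating examples.

\emph{Notation:} We write $\one$ for the all-ones vector, $X^\dagger$ for the pseudo-inverse, and $\|x\|_X^2=x\tran Xx$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semi-definite. An $N\times N$ matrix acts on block vectors $\mathrm{col}\{x_1,\ldots,x_N\}$ through its Kronecker product with $I_M$. The Chebyshev polynomial of degree $j$ is $\mathsf C_j$. The letter $C$ denotes absolute constants whose value may change, and logarithms are natural unless a base is shown.

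\section{Round Complexity and Combination Policies}\label{sec-setting}

\subsection{Round Complexity of a Network}

\begin{assumption}[\sc Problem class]\label{ass}
The graph $G$ is connected and undirected, and $N\ge3$. Each $J_k$ is convex with $L_k$-Lipschitz gradient, and $\|\nabla J_k(0)\|\le L_k$. The sum $\sum_kJ_k$ is $1$-strongly convex. Moreover,
\begin{equation}
\kappa\define\sum_{k=1}^NL_k\ge2,\qquad u_k\define L_k/\kappa\in(0,1/2].
\end{equation}
The graph and the constants $\{L_k\}$ are known to the designer.
\end{assumption}

The value of the strong-convexity constant and the bound on $\nabla J_k(0)$ only fix units. Individual costs need not be strongly convex, and weights in the aggregate cost can be absorbed into the $J_k$. When the $L_k$ coincide, $u_k=1/N$. We set
\begin{equation}
U\define\mathrm{diag}\{u_1,\ldots,u_N\},\qquad u_{\min}\define\min_ku_k,\qquad \omega\define u_{\min}/\kappa\le1/6.
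\end{equation}

\begin{definition}[\sc Round complexity]\label{def-opt}
A $t$-round algorithm with budget $Q$ runs in phases $0,1,\ldots,t$. In each phase, agent $k$ evaluates $(J_k,\nabla J_k)$ at up to $Q$ points. Between phases, it sends everything it has seen to its neighbors. Its queries and its final output are arbitrary measurable functions of what it has seen and of a shared random seed.

We let $\OPT(\epsilon)$ be the least $t$ for which some finite $Q$ has the following property. In every dimension $M$ there is a $t$-round algorithm with budget $Q$ that, on each problem in the class, brings all outputs within distance $\epsilon$ of $w^o$ with probability at least $3/4$.
\end{definition}

Thus $\OPT(\epsilon)$ depends only on $\epsilon$, $G$ and $\{L_k\}$. The budget must not depend on $M$, since otherwise the agents could learn their costs and forward them.

\subsection{Combination Policy}

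Let $a_{\ell k}$ be the weight that agent $k$ applies to data from agent $\ell$. We require $a_{\ell k}=0$ whenever $\ell\ne k$ and the two agents are not neighbors.

\begin{definition}[\sc Admissible policy and index]
A real matrix $A=[a_{\ell k}]$, together with $P=\mathrm{diag}\{p_1,\ldots,p_N\}$, is admissible if
\begin{equation}\label{bal}
A\tran\one=\one,\qquad AP=PA\tran,\qquad \sum_kp_k=1,\qquad p_k\ge u_k/2,
\end{equation}
and the eigenvalues of $A$ lie in $[-1,1]$. Let $K\define(P-AP)/2$, so that $0\le K\le P$. The index $R(A)$ is the least $R\ge0$ such that
\begin{equation}\label{index}
\|x\|_P^2+\kappa\|x\|_U^2\le R^2\|x\|_K^2\qquad\text{whenever }\sum_ku_kx_k=0.
\end{equation}
\end{definition}

The second condition in \eqref{bal} is the local balance condition of \cite{ed1}. For nonnegative $A$ the eigenvalue condition holds automatically. Negative entries are used only in Example~2. Testing \eqref{index} on $e_k-u_k\one$, where $e_k$ is a basis vector, gives $\kappa u_k(1-u_k)\le R^2p_k$. Summing over $k$, we get
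\begin{equation}\label{Rlow}
R(A)^2\ge\kappa/2 .
\end{equation}

\noindent\textbf{Policy 1 (Optimized balanced rule).} For edge weights $c_{k\ell}=c_{\ell k}\ge0$ that add up to one over the edges of $G$, write $d_k=\sum_\ell c_{k\ell}$. Let $S^\star$ be the least $S\ge0$ for which some such weights satisfy
\begin{equation}\label{sdp}
\sum_k(d_k+\kappa u_k)x_k^2\le S^2\sum_{\{k,\ell\}}c_{k\ell}(x_k-x_\ell)^2\qquad\text{whenever }\sum_ku_kx_k=0.
\end{equation}
For fixed $S$ this is a linear matrix inequality in the weights, so $S^\star$ can be found by bisection. With weights that attain $S^\star$, set
\begin{equation}
p_k=\frac{u_k}2+\frac{d_k}4,\qquad a_{\ell k}=\frac{c_{\ell k}}{4p_k}\quad(\ell\ne k),\qquad a_{kk}=\frac{u_k}{2p_k}.
\end{equation}
This matrix is nonnegative and admissible. It has $\|x\|_K^2=\frac18\sum_{\{k,\ell\}}c_{k\ell}(x_k-x_\ell)^2$ and $p_k+\kappa u_k\le\frac54(d_k+\kappa u_k)$. Hence
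\begin{equation}\label{RS}
R(A)\le\sqrt{10}\,S^\star .
\end{equation}

\begin{theorem}[\sc Near-optimality on every network]\label{main}
Let Assumption~\ref{ass} hold and let $0<\epsilon\le\omega^{16}$. Algorithm~1 of Section~\ref{sec-alg}, run with Policy~1, brings every agent within distance $\epsilon$ of $w^o$ in at most
\begin{equation}
C\sqrt{\frac{\log N}{\log\log N}}\cdot\OPT(\epsilon)
\end{equation}
rounds. Each agent broadcasts one vector of $\RR^M$ per round and evaluates at most $C\sqrt\kappa\log(1/\epsilon)$ gradients. If $G$ excludes the complete graph on $h$ vertices as a minor, the number of rounds is at most $C_h\OPT(\epsilon)$, where $C_h$ depends only on $h$.
\end{theorem}

\subsection{Useful Properties}

Three geometric quantities connect policies with lower bounds. A map $k\mapsto f_k$ is called \emph{Lipschitz} if $\|f_k-f_\ell\|\le1$ on every edge. Expectations and variances over agents use the distribution $u$, with different indices drawn independently. For vector-valued maps, $\Var f=\EE\|f-\EE f\|^2$.

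Let $\sigma^2$ be the largest variance of a real Lipschitz map, which is the spread constant of \cite{abs}. Let $\Sigma$ be the largest variance of a Lipschitz map into a Euclidean space, as in \cite{sun}, and put $\Gamma\define\Sigma/\sigma^2\ge1$. Finally, define $T>0$ by
\begin{equation}\label{Tdef}
\max_{f\text{ real, Lipschitz}}\ \EE\cosh\Big(\frac{2(f_k-f_\ell)}{T}\Big)=\Big(\frac{\kappa+1}{\kappa-1}\Big)^2 .
\end{equation}
The left side is continuous in $T$ and decreases strictly from $\infty$ to $1$, so $T$ is well defined.

\begin{lemma}[\sc Properties of $T$]\label{Tprop}
Every real Lipschitz $f$ satisfies
\begin{equation}\label{conc}
\EE\big[\cosh(2(f_k-f_\ell)/T)-1\big]\le16/\kappa .
\end{equation}
Moreover, $\sigma^2\le4T^2/\kappa$ and $\sqrt\kappa/5\le T\le1/\omega$. The maximum in \eqref{Tdef} is attained by an integer-valued $f$ with $\min f=0$, and $\Delta\define\max f$ satisfies $e^{\Delta/T}\le3/u_{\min}$.
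\end{lemma}

\begin{proof}
The right side of \eqref{Tdef} is $1+4\kappa/(\kappa-1)^2\le1+16/\kappa\le9$, which gives \eqref{conc}. The bound on $\sigma^2$ follows from $\cosh x-1\ge x^2/2$. Since $u_k\le1/2$, some set of agents has mass in $[1/4,3/4]$. Its indicator shows that $\sigma^2\ge3/16$, and so $T\ge\sqrt\kappa/5$.

The function maximized in \eqref{Tdef} is convex on the polytope of Lipschitz maps with $f_1=0$. At an extreme point, the edges with $|f_k-f_\ell|=1$ connect $G$, so $f$ is integer-valued. Shift it to have minimum zero. Keeping only a pair of agents with $|f_k-f_\ell|=\Delta$ gives $u_{\min}^2e^{2\Delta/T}\le9$. Lastly,
\[
e^{4/\kappa}\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^2\le\cosh(2\Delta/T)\le e^{2\Delta^2/T^2},
\]
so that $T\le\Delta\sqrt{\kappa/2}\le N\kappa\le1/\omega$.
\end{proof}

\begin{lemma}[\sc Vector and scalar spread]\label{spread}
For every connected graph with $N\ge3$ vertices and every positive distribution $u$,
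\begin{equation}
\Gamma\le C\,\frac{\log N}{\log\log N}.
\end{equation}
If $G$ excludes the complete graph on $h$ vertices as a minor, then $\Gamma$ is bounded in terms of $h$ alone.
\end{lemma}

\begin{proof}
See Appendix~\ref{app-spread}.
\end{proof}

\section{Development of Accelerated Exact Diffusion}\label{sec-alg}

Fix an admissible $A$ with finite index $R$. We add three known devices to exact diffusion: polynomial filtering of the combination matrix \cite{scaman,kovalev}, primal-dual momentum \cite{clo}, and restarts from averaged iterates \cite{applegate,fercoq}. The point of the analysis is that \eqref{index} is exactly the error bound that the restarts need. The usual analysis pays the product of $\sqrt\kappa$ and the inverse square root of the spectral gap, which can be much larger than $R$.

Define
\begin{equation}\label{filter}
m\define\lceil R/\sqrt\kappa\,\rceil,\qquad
\bA\define\frac1{(m+1)^2}\sum_{j,j'=0}^m\mathsf C_{|j-j'|}(A),\qquad
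\bK\define P(I-\bA\tran),\qquad r\define7\sqrt\kappa .
\end{equation}
For $m=1$ we recover the matrix $\bA=(I+A)/2$ of \cite{ed1}. By the Chebyshev recursion, multiplication by $\bA\tran$ takes $m$ rounds, with one broadcast vector per agent in each round.

\begin{lemma}[\sc Filtered policy]\label{lem-filter}
The matrix $\bK$ is symmetric, $0\le\bK\le P$, and $\mathrm{null}(\bK)=\mathrm{span}\{\one\}$. Moreover,
\begin{equation}\label{index2}
\|x\|_P^2+\kappa\|x\|_U^2\le r^2\|x\|_{\bK}^2\qquad\text{whenever }\sum_ku_kx_k=0.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $P^{-1}K=(I-A\tran)/2$ is self-adjoint in the $P$ inner product. Write its eigenvalues as $\lambda=\sin^2\theta$ with $\theta\in[0,\pi/2]$. The corresponding eigenvalue of $P^{-1}\bK$ is
\[
\bar\lambda=1-\Big(\frac{\sin((m+1)\theta)}{(m+1)\sin\theta}\Big)^2=\frac2{(m+1)^2}\sum_{j,j'=0}^m\sin^2((j-j')\theta)\in[0,1].
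\]
For $\theta\le\pi/(2m)$, the inequality $\sin x\ge2x/\pi$ gives $\bar\lambda\ge4m^2\theta^2/(3\pi^2)$. This bound equals $1/3$ at $\theta=\pi/(2m)$. From there $\bar\lambda$ increases until $\theta=\pi/(m+1)$, and beyond that point $\bar\lambda\ge3/4$. Therefore
\[
\bar\lambda\ge\tfrac18\min\{1,m^2\lambda\}.
\]

Let $|x|^2$ be the left side of \eqref{index2} evaluated at $x-(\EE x)\one$; then $|\cdot|$ is a seminorm. Since $U\le2P$, we have $|x|^2\le(6+2\kappa)\|x\|_P^2\le5\kappa\|x\|_P^2$. Split $x=x'+x''$ along the eigenvalues $\lambda\le m^{-2}$ and $\lambda>m^{-2}$. Then
\[
|x'|^2\le R^2\|x'\|_K^2\le8\kappa\|x'\|_{\bK}^2,\qquad |x''|^2\le5\kappa\|x''\|_P^2\le40\kappa\|x''\|_{\bK}^2 .
\]
The two parts are $\bK$-orthogonal, so the Cauchy--Schwarz inequality gives $|x|^2\le48\kappa\|x\|_{\bK}^2$. This proves \eqref{index2}. Together with $\bK\one=0$, it also identifies the null space.
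\end{proof}

\noindent\rule{\linewidth}{0.5mm}\\
\textbf{Algorithm 1} (Accelerated exact diffusion at agent $k$)\\[-2mm]
\rule{\linewidth}{0.2mm}\\
\textbf{Setting:} Take $\bA=[\bar a_{\ell k}]$ and $r$ from \eqref{filter}. Let $n=\lceil64r\rceil$, $\mu=1/(nr)$, and
\[
\mu_{k,i}=i\mu/p_k,\qquad \tau_i=2/(i+1),\qquad \theta_i=(i/n)^2,\qquad s_i=i(i+1)/2 .
\]
Start from $w_{k,0}=y_{k,0}=0$.\\
\textbf{In each epoch,} set $z_{k,0}=w_{k,0}$ and repeat for $i=1,\ldots,n$:
\begin{align}
v_{k,i}&=(1-\tau_i)z_{k,i-1}+\tau_iw_{k,i-1}, &&\text{(momentum)}\\
\psi_{k,i}&=w_{k,i-1}-\mu_{k,i}\nabla J_k(v_{k,i}), &&\text{(adaptation)}\\
\phi_{k,i}&=\psi_{k,i}-\mu_{k,i}\,y_{k,i-1}, &&\text{(correction)}\\
w_{k,i}&=(1-\theta_i)\phi_{k,i}+\theta_i\textstyle\sum_\ell\bar a_{\ell k}\phi_{\ell,i}, &&\text{(combination)}\\
y_{k,i}&=(\psi_{k,i}-w_{k,i})/\mu_{k,i},\qquad z_{k,i}=(1-\tau_i)z_{k,i-1}+\tau_iw_{k,i}.
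\end{align}
\textbf{Restart} with $w_{k,0}\leftarrow z_{k,n}$ and $y_{k,0}\leftarrow\bar y_k\define s_n^{-1}\sum_{i=1}^ni\,y_{k,i}$. The current estimate is $z_{k,n}$.\\[-2mm]
\rule{\linewidth}{0.5mm}

\noindent\textbf{Remark 1 (Relation to exact diffusion).} If $m=1$, $\tau_i=\theta_i=1$, and the step-sizes do not depend on $i$, the correction becomes $\phi_{k,i}=\psi_{k,i}+w_{k,i-1}-\psi_{k,i-1}$. The inner loop is then the algorithm of \cite{ed1}.

\begin{theorem}[\sc Convergence]\label{conv}
Let Assumption~\ref{ass} hold and let $A$ be admissible with finite index. After $j$ epochs, every estimate is within distance $2^{-j}\omega^{-2}$ of $w^o$. One epoch uses at most $CR(A)$ rounds and $C\sqrt\kappa$ gradients per agent.
\end{theorem}

\begin{proof}
An epoch uses $n$ gradients and $nm$ rounds, so the counts follow from \eqref{Rlow}. We drop the agent index to denote block vectors, and put $\cJ(x)=\sum_kJ_k(x_k)$. Let $\mathcal Y=\mathrm{range}(\bK)$ be the space of block vectors whose blocks add up to zero. The recursions give
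\begin{equation}\label{pd}
\begin{aligned}
w_i&=w_{i-1}-i\mu P^{-1}(\nabla\cJ(v_i)+y_i),\\
y_i&=y_{i-1}+\frac{i}{\mu n^2}\bK\phi_i,\qquad
\phi_i=w_i+i\mu P^{-1}(y_i-y_{i-1}).
\end{aligned}
\end{equation}
In particular, all dual iterates lie in $\mathcal Y$. For $y\in\mathcal Y$ define
\[
E(x,y)\define\|x\|_P^2+r^{-2}\|y\|_{\bK^\dagger}^2 .
\]

\emph{Step 1: the duality gap after one epoch.} Fix any $x$ and any $y\in\mathcal Y$. We have $z_i-v_i=\tau_i(w_i-w_{i-1})$ and $s_iz_i=s_{i-1}z_{i-1}+iw_i$. Also $s_i\tau_i^2\le2$ and $U\le2P$. Smoothness and convexity at $v_i$ therefore give
\[
s_i\cJ(z_i)\le s_{i-1}\cJ(z_{i-1})+i\cJ(x)+i\ip{\nabla\cJ(v_i)}{w_i-x}+2\kappa\|w_i-w_{i-1}\|_P^2 .
\]
By the first relation in \eqref{pd},
\[
i\ip{\nabla\cJ(v_i)+y_i}{w_i-x}=\frac1{2\mu}\big(\|w_{i-1}-x\|_P^2-\|w_i-x\|_P^2-\|w_i-w_{i-1}\|_P^2\big).
\]
Let $B_i=\mu(n^2\bK^\dagger-i^2P^{-1})$. Since $\bK\le P$, we have $\bK^\dagger\ge P^{-1}$ as quadratic forms on $\mathcal Y$. Hence $B_0\ge B_1\ge\cdots\ge B_n\ge0$ on $\mathcal Y$. The other two relations in \eqref{pd} yield
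\[
i\ip{y-y_i}{w_i}=(y-y_i)\tran B_i(y_i-y_{i-1})\le\tfrac12\big(\|y-y_{i-1}\|_{B_{i-1}}^2-\|y-y_i\|_{B_i}^2\big).
\]
We combine the last three displays, use $1/(2\mu)\ge2\kappa$, and sum over $i$. Dividing by $s_n$ and recalling that $\mu=1/(nr)$, we obtain
\begin{equation}\label{gap}
\cJ(z_n)+\ip{y}{z_n}-\cJ(x)-\ip{\bar y}{x}\le\frac{r}{n+1}E(x-w_0,y-y_0)\le\frac1{64}E(x-w_0,y-y_0).
\end{equation}

\emph{Step 2: from the gap to the error.} Let $x^o=\one\otimes w^o$ and $y^o=-\nabla\cJ(x^o)\in\mathcal Y$. Put
\[
\widetilde x=z_n-x^o,\qquad\widetilde y=\bar y-y^o,\qquad E_0=E(w_0-x^o,y_0-y^o),\qquad a=r\|\widetilde x\|_{\bK},\qquad b=r^{-1}\|\widetilde y\|_{\bK^\dagger}.
\]
The function $\cD(\xi)=\cJ(x^o+\xi)-\cJ(x^o)+\ip{y^o}{\xi}$ is convex and satisfies $\cD(\xi)\le\frac\kappa2\|\xi\|_U^2$.

In \eqref{gap} choose $x=x^o+\xi$ and $y=y^o+\eta$. Here $\eta=r^2\bK\widetilde x$, and $\xi$ is $-r^{-2}\bK^\dagger\widetilde y$ with its $u$-weighted mean subtracted. By \eqref{index2}, $\|\xi\|_P^2+\kappa\|\xi\|_U^2\le b^2$. Therefore $E(\xi,\eta)\le a^2+b^2$, and the left side of \eqref{gap} equals
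\[
\cD(\widetilde x)+a^2-\cD(\xi)+b^2\ \ge\ \cD(\widetilde x)+a^2+b^2/2 .
\]
Write $\widetilde x=\one\otimes c+x'$, where $c$ is the $u$-weighted mean. Again by \eqref{index2}, $\|x'\|_P^2+\kappa\|x'\|_U^2\le a^2$. Convexity of $\cD$ and strong convexity of $\sum_kJ_k$ give
\[
\cD(\widetilde x)\ge2\cD(\one\otimes c/2)-\cD(-x')\ge\|c\|^2/4-a^2/2 .
\]
Thus \eqref{gap} implies
\[
\|c\|^2/4+(a^2+b^2)/2\le(a^2+b^2+E_0)/32 .
\]
It follows that $E(\widetilde x,\widetilde y)\le2\|c\|^2+2a^2+b^2\le E_0/4$.

\emph{Step 3: the initial error.} Assumption~\ref{ass} gives $\|w^o\|\le\kappa$ and $\|y^o_k\|\le(1+\kappa)L_k$. By \eqref{index2}, maximizing over $\xi$ with zero weighted mean,
\[
r^{-2}\|y^o\|_{\bK^\dagger}^2=\max_\xi\big\{2\ip{y^o}{\xi}-r^2\|\xi\|_{\bK}^2\big\}\le\sum_k\|y_k^o\|^2/L_k\le\kappa(1+\kappa)^2 .
\]
The first epoch therefore starts with $E_0\le3\kappa^3$. After $j$ epochs, the squared error at agent $k$ is at most $4^{-j}\cdot3\kappa^3/p_k\le4^{-j}\omega^{-4}$.
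\end{proof}

\section{Index of the Optimized Policy}\label{sec-design}

A spectral gap forces Lipschitz functions to concentrate exponentially \cite{gm}. The next result goes in the opposite direction: it builds a fast policy from the concentration property \eqref{conc}. This is possible because the Perron vector $p$ is a design variable.

\begin{theorem}[\sc Index of Policy 1]\label{design}
Under Assumption~\ref{ass}, $S^\star\le35\sqrt\Gamma\,T$. Consequently, Policy~1 satisfies $R(A)\le111\sqrt\Gamma\,T$.
\end{theorem}

\begin{proof}
Let $S=35\sqrt\Gamma\,T$, which exceeds $2$ by Lemma~\ref{Tprop}. Suppose that \eqref{sdp} is infeasible.

The difference between the two sides of \eqref{sdp} is affine in the weights and linear in $X=xx\tran$. We apply the minimax theorem to the simplex of weights and the compact convex set $\{X\ge0:\mathrm{Tr}\,X=1,\ Xu=0\}$. It yields a single $X$ that violates the inequality for all weights. Write $X$ as the Gram matrix of vectors $f_k$, and rescale them so that
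\[
\EE f=0,\qquad\EE\|f\|^2=1/\kappa .
\]
Placing all the weight on one edge shows that, on every edge,
\begin{equation}\label{cert}
S^2\|f_k-f_\ell\|^2\le\|f_k\|^2+\|f_\ell\|^2+1\le(\beta_k+\beta_\ell)^2,\qquad\text{where }\beta_k\define\max\{1,\|f_k\|\}.
\end{equation}

We first show that $f$ rarely leaves the unit ball by much. Since $|\beta_k-\beta_\ell|\le\|f_k-f_\ell\|$, relation \eqref{cert} gives
\[
|\log\beta_k-\log\beta_\ell|\le\log\frac{S+1}{S-1}\le\frac3S .
\]
Hence $g=(S/3)\log\beta$ is Lipschitz. By Markov's inequality, $g$ vanishes on a set of mass at least $1/2$. In \eqref{conc}, applied to $g$, keep only the pairs with exactly one member in that set. This gives
\[
\EE[\cosh(\alpha\log\beta)-1]\le16/\kappa,\qquad\alpha\define\frac{2S}{3T}\ge\frac{70}3 .
\]
By convexity of $\sinh$ on $[0,\infty)$,
\[
\cosh(\alpha\log\beta)-1=2\sinh^2\Big(\frac\alpha2\log\beta\Big)\ge\frac{\alpha^2}8\sinh^2(2\log\beta)\ge\frac{\alpha^2}8(\beta-1)^2 .
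\]
Therefore $\EE(\beta-1)^2\le128/(\alpha^2\kappa)\le1/(4\kappa)$.

Now let $\widehat f_k=f_k/\beta_k$ be the projection of $f_k$ onto the unit ball. Since $\|f_k-\widehat f_k\|=\beta_k-1$, the triangle inequality gives $\Var\widehat f\ge1/(4\kappa)$. On an edge with $\beta_k\ge\beta_\ell$,
\[
\|\widehat f_k-\widehat f_\ell\|\le\frac{\|f_k-f_\ell\|+|\beta_k-\beta_\ell|}{\beta_k}\le\frac4S .
\]
Thus $S\widehat f/4$ is Lipschitz, and
\[
\frac{S^2}{64\kappa}\le\Sigma=\Gamma\sigma^2\le\frac{4\Gamma T^2}{\kappa}.
\]
This says $S\le16\sqrt\Gamma\,T$, a contradiction. The bound on $R(A)$ follows from \eqref{RS}.
\end{proof}

\section{Comparison with Arbitrary Algorithms}\label{sec-lower}

It remains to show that every algorithm needs order $T\log(1/\epsilon)$ rounds. The constructions in \cite{arjevani,scaman} split Nesterov's quadratic between two groups of agents. Here each agent receives its own reflection of the integer line.

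Take the integer-valued $f$ of Lemma~\ref{Tprop}, with $0\le f_k\le\Delta$. On $\ell^2(\ZZ)$, with basis $\{e_j\}$, let $Z_ke_j=e_{2f_k-j}$ be the reflection about $f_k$. Define
\begin{equation}\label{hard}
J_k(w)=u_k\Big(\frac{\kappa+1}4\|w\|^2-\frac{\kappa-1}4\ip{w}{Z_kw}-\ip{e_0}{w}\Big).
\end{equation}
The Hessian of $J_k$ has eigenvalues $u_k$ and $L_k$. The minimizer of the sum solves $Hw^o=e_0$, where
\[
H=\frac{\kappa+1}2I-\frac{\kappa-1}2\sum_ku_kZ_k,\qquad I\le H\le\kappa I .
\]
Introduce the windows
\begin{equation}
\mathcal I_{k,i}\define\{j\in\ZZ:|j-f_k|\le\Delta+i\}.
\end{equation}
The window $\mathcal I_{k,i}$ contains $0$ and is preserved by $Z_k$. If $k$ and $\ell$ are neighbors, then $\mathcal I_{\ell,i}\subset\mathcal I_{k,i+1}$. So an agent that forms only linear combinations of gradients and messages stays inside $\mathcal I_{k,i}$ during phase $i$.

\begin{lemma}[\sc Tail of the minimizer]\label{tail}
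If $w$ is supported on $\mathcal I_{k,t}$, then $\|w-w^o\|\ge\omega^7e^{-t/T}$.
\end{lemma}

\begin{proof}
Let $m_\pm=\EE e^{\pm2f/T}$. By \eqref{Tdef}, $\sqrt{m_+m_-}=(\kappa+1)/(\kappa-1)$. Consider the unbounded sequence
\[
\eta_j=\frac{\sqrt{m_-}\,e^{j/T}+\sqrt{m_+}\,e^{-j/T}}{\sqrt{m_-}+\sqrt{m_+}} .
\]
It satisfies $\eta_0=1$, $0<\eta_j\le e^{|j|/T}$, and $\sum_ku_kZ_k\eta=\sqrt{m_+m_-}\,\eta$. Hence $H\eta=0$ coordinatewise. The vector $e_0-Hw=H(w^o-w)$ is supported on $|j|\le4\Delta+t$, and so
\[
1=\ip{\eta}{e_0-Hw}\le\Big(\sum_{|j|\le4\Delta+t}e^{2|j|/T}\Big)^{1/2}\kappa\|w^o-w\|\le\sqrt{2+T}\;e^{(4\Delta+t)/T}\kappa\|w^o-w\| .
\]
By Lemma~\ref{Tprop} and $\omega\le1/6$, we have $\sqrt{2+T}\le\omega^{-1}$, $e^{4\Delta/T}\le\omega^{-5}$ and $\kappa\le\omega^{-1}$.
\end{proof}

\begin{theorem}[\sc Lower bound]\label{lower}
Under Assumption~\ref{ass}, $\OPT(\epsilon)\ge\frac T2\log(1/\epsilon)$ for all $0<\epsilon\le\omega^{16}$.
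\end{theorem}

\begin{proof}
Appendix~\ref{app-lower} converts \eqref{hard} into a random finite-dimensional problem in the class. On this problem, any $t$-round algorithm with budget $Q$ errs by more than $\omega^8e^{-t/T}$ with probability at least $3/8$. Hence $\OPT(\epsilon)\ge T\log(\omega^8/\epsilon)$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Theorem~\ref{conv}, $\lceil\log_2(\omega^{-2}/\epsilon)\rceil\le C\log(1/\epsilon)$ epochs suffice. This gives the gradient count. By Theorems~\ref{design} and~\ref{lower}, the number of rounds is at most
\[
CR(A)\log(1/\epsilon)\le C\sqrt\Gamma\,T\log(1/\epsilon)\le C\sqrt\Gamma\;\OPT(\epsilon).
\]
Lemma~\ref{spread} completes the proof.
\end{proof}

\section{Significance and Limits of Balanced Policies}\label{sec-ex}

The first example shows what is gained by leaving the doubly-stochastic class. The second shows what is lost by insisting on nonnegative weights. In both, $u_k=1/N$.

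\medskip
\noindent\textbf{Example 1 (Polynomial gain).} Let $N\ge8$ and $q=\lfloor N^{1/3}\rfloor$. Attach to a hub one path of $q$ agents and $N-q-1$ leaves, and let $\kappa\ge q^2$.

A real Lipschitz map that vanishes at the hub has $\EE f^2\le1+q^3/N\le2$. With $4\sqrt\kappa$ in place of $T$, all arguments of $\cosh$ in \eqref{Tdef} lie in $[-1,1]$, where $\cosh x\le1+x^2$. The left side of \eqref{Tdef} is then at most $1+1/\kappa$, so $T\le4\sqrt\kappa$. The graph is a tree, and hence $\Gamma\le C$. By Theorems~\ref{conv} and~\ref{design}, Algorithm~1 with Policy~1 needs $O(\sqrt\kappa\log(1/\epsilon))$ rounds for $\epsilon\le\omega$.

The spanning-tree guarantee is larger by a factor of order $N^{1/3}$. For a nonnegative symmetric doubly-stochastic matrix, some two leaves $k,\ell$ have weights to the hub that total at most $2/(N-q-1)$. The test vector $e_k-e_\ell$ then gives $1-\lambda_2\le1/(N-q-1)$. The gossip guarantee is therefore larger by a factor of order at least $\sqrt N$, however the weights are chosen. \hfill$\blacksquare$

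\medskip
\noindent\textbf{Example 2 (Negative weights).} For any nonnegative admissible $A$,
\[
\|x\|_K^2=\frac12\sum_{\{k,\ell\}}a_{\ell k}p_k(x_k-x_\ell)^2,\qquad\sum_{\{k,\ell\}}a_{\ell k}p_k\le\frac12 .
\]
Applying \eqref{index} to the coordinates of a centered Lipschitz map gives
\begin{equation}\label{nonneg}
R(A)\ge2\sqrt{\kappa\Sigma}.
\end{equation}

Let $q\ge4$, and let the agents be the $N=q^q$ points of $(\ZZ/q\ZZ)^q$. Then $q\ge\log N/\log\log N$. Join two agents when their difference has an integer representative of Euclidean norm at most $3q$. The map that sends each coordinate $k_j$ to $\frac1{6\pi}(\cos\frac{2\pi k_j}q,\sin\frac{2\pi k_j}q)$ is Lipschitz and has variance $q/(36\pi^2)$. By \eqref{nonneg}, every nonnegative admissible policy satisfies
\begin{equation}\label{sep}
R(A)\ge\frac{\sqrt{\kappa q}}{3\pi}.
\end{equation}

We now construct a signed policy with $R(A)\le2\sqrt\kappa$. Let $W$ be the transition matrix of the walk that independently adds $-1,0,1$ to every coordinate with probabilities $\frac14,\frac12,\frac14$. On $\one^\perp$, its eigenvalues lie in $[0,\gamma]$, where $\gamma=\cos^2(\pi/q)\ge1/2$. Put
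\[
\Pi(x)=\mathsf C_q(2x/\gamma-1)\big/\mathsf C_q(2/\gamma-1).
\]
The denominator equals $\mathsf C_{2q}(1/\cos(\pi/q))\ge\cosh2\pi>267$, because $1/\cos x\ge\cosh x$ on $[0,\pi/2)$. Hence $\|\Pi(W)-\one\one\tran/N\|\le1/267$. The roots of $\Pi$ are positive, so the absolute values of its coefficients add up to $|\Pi(-1)|\le\mathsf C_q(5)\le10^q$.

Let $X\in\ZZ^q$ be the displacement of the walk after at most $q$ steps. Its coordinates are independent and satisfy $\EE e^{\lambda X_j}\le e^{\lambda^2q/4}$. Averaging this over $\lambda\sim\mathcal N(0,1/q)$ gives $\EE e^{X_j^2/(2q)}\le\sqrt2$. Therefore
\[
\Pr(\|X\|>3q)\le\big(\sqrt2\,e^{-9/2}\big)^q .
\]
Form $A$ from $\Pi(W)$ by moving the signed weight of all displacements longer than $3q$ to the diagonal. This changes the matrix by at most $2(10\sqrt2\,e^{-9/2})^q<0.002$ in norm. The resulting $A$ is symmetric, is supported on $G$, and satisfies $A\one=\one$ and $\|A-\one\one\tran/N\|<0.01$. It is admissible with $P=I/N$, and $R(A)^2\le2(1+\kappa)/0.99\le4\kappa$.

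By Theorem~\ref{conv}, $\OPT(\epsilon)\le C\sqrt\kappa\log(1/\epsilon)$ on this network for $\epsilon\le\omega$. Comparing with \eqref{sep}, every nonnegative admissible policy has
\[
R(A)\log(1/\epsilon)\ge\frac1C\sqrt{\frac{\log N}{\log\log N}}\cdot\OPT(\epsilon).
\]
Thus no other nonnegative policy can reduce the order of the factor that Theorem~\ref{conv} delivers in Theorem~\ref{main}. Moreover, Theorem~\ref{lower} and Lemma~\ref{Tprop} give $\sigma^2\le C$ on this network, so the first bound in Lemma~\ref{spread} is also sharp. \hfill$\blacksquare$

\medskip
\noindent\textbf{Remark 2 (Scope of the separation).} Example~2 concerns the index, and hence the number of rounds guaranteed for Algorithm~1. It does not rule out a different one-vector method that is optimal up to a constant on every graph.

\section{Concluding Remarks}

Under Assumption~\ref{ass} and at high accuracy, one locally balanced policy and one broadcast vector per round come within $O(\sqrt{\log N/\log\log N})$ of the round complexity of every undirected network. On planar networks they come within a constant. The policy is computed in advance from the graph and the smoothness constants, and the numerical constants have not been optimized. We do not know how to learn a comparable policy by purely local rules, or whether a similar statement holds for directed graphs.

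\appendices

\section{Proof of Lemma~\ref{spread}}\label{app-spread}

Let $F$ be a Lipschitz map with variance $\Sigma$, and put $x_k=F_k/\sqrt\Sigma$, so that $\Var x=1$.

Suppose first that, for some $\ell$, the distance $\varrho_k=\|x_k-x_\ell\|$ exceeds $1/4$ with probability at most $1/16$. Then $\EE\varrho^2\ge1$ and
\[
\EE\varrho\le\tfrac14+\tfrac14\sqrt{\EE\varrho^2}\le\tfrac12\sqrt{\EE\varrho^2}.
\]
So $\Var\varrho\ge3/4$. Since $\sqrt\Sigma\,\varrho$ is Lipschitz, $\Gamma\le4/3$. We may therefore assume that
\begin{equation}\label{far}
\Pr(\|x_k-x_\ell\|>1/4)\ge1/16 .
\end{equation}

\emph{General graphs.} A random linear projection of $F$ gives the known bound $\Gamma\le C\log N$. We instead use a smoothed projection, and choose the amount of smoothing by averaging over scales. An averaging over scales gains a similar $\log\log$ factor for Lipschitz extension in \cite{leenaor}.

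Let $g$ be a standard Gaussian vector. For $t>0$ define
\[
h(x,g)=\frac1{\sqrt t}\log\sum_\ell u_\ell\exp\Big(\sqrt t\,\ip g{x_\ell}-\frac t2\|x-x_\ell\|^2\Big).
\]
Let $\widehat x$ be the mean of the points $x_\ell$ with weights proportional to the terms of this sum. Then
\begin{equation}\label{grads}
\nabla_gh=\widehat x,\qquad\nabla_xh=\sqrt t\,(\widehat x-x),\qquad h+\tfrac{\sqrt t}2\|x\|^2\text{ is convex in }x .
\end{equation}
For $x=x_k$ with $k\sim u$, the vector $\widehat x$ is the conditional mean of $x_k$ given the observation $\sqrt t\,x_k+g$. Let $\mathrm{mmse}(t)=\EE\|\widehat x-x_k\|^2$.

We use the identity of Guo, Shamai and Verd\'u \cite{gsv}: the mutual information between $x_k$ and $\sqrt t\,x_k+g$ has derivative $\mathrm{mmse}(t)/2$ with respect to $t$. This information never exceeds $\log N$. Let $\nu=\max\{\log N,\nu_0\}$, where $\nu_0$ is a large absolute constant. Then $\int_0^\infty\mathrm{mmse}(t)\,dt\le2\nu$. The integral of $1/t$ over $[\nu^{5/4},\nu^{3/2}]$ is $\frac14\log\nu$, so some $t$ in this interval satisfies
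\begin{equation}\label{scale}
t\cdot\mathrm{mmse}(t)\le\Lambda^2\define8\nu/\log\nu .
\end{equation}
Fix this $t$. If $\nu_0$ is large enough, then $t^{1/4}\le\Lambda$ and $\mathrm{mmse}(t)\le10^{-8}$.

Write $h_k=h(x_k,g)$, and call agent $k$ \emph{good} if $\|\nabla_xh(x_k,g)\|\le100\Lambda$. By \eqref{grads}, \eqref{scale} and Markov's inequality, the expected mass of the other agents is at most $10^{-4}$. Let $k,\ell$ be good and let $\delta=\|x_k-x_\ell\|$. The convexity in \eqref{grads}, used at both points, gives $|h_k-h_\ell|\le100\Lambda\delta+\sqrt t\,\delta^2/2$. Therefore
\[
\min\{2,|h_k-h_\ell|\}\le(100\Lambda+t^{1/4})\,\delta\le101\Lambda\delta .
\]
On the good agents, $\cos h_k$ and $\sin h_k$ thus have Lipschitz constant at most $101\Lambda/\sqrt\Sigma$ in the graph distance. A real function on a subset of a metric space extends to the whole space with the same Lipschitz constant. Adding the variances of the two extensions, we find that, for every $g$,
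\begin{equation}\label{two}
\frac{2(101\Lambda)^2\sigma^2}{\Sigma}\ge\sum_{k,\ell\text{ good}}u_ku_\ell\big(1-\cos(h_k-h_\ell)\big).
\end{equation}

It remains to bound the mean of the right side. Write $h_k=\ip g{x_k}+b_k+\zeta_k(g)$, where $b_k$ is deterministic and $\zeta_k$ has mean zero. The Gaussian Poincar\'e inequality and \eqref{grads} give $\EE\zeta_k^2\le\mathrm{mmse}(t)$, where the expectation is over $k$ and $g$. Consequently,
\[
\EE\cos(h_k-h_\ell)\le\EE e^{-\|x_k-x_\ell\|^2/2}+2\cdot10^{-4}\le1-\frac1{600}+2\cdot10^{-4},
\]
where the last step uses \eqref{far}. Discarding the pairs that are not both good costs at most $4\cdot10^{-4}$ in expectation. The right side of \eqref{two} therefore has mean at least $10^{-3}$. We conclude that $\Gamma\le C\Lambda^2\le C\log N/\log\log N$.

\emph{Excluded minors.} This part follows known arguments \cite{rabinovich,blr}. We use the padded decomposition theorem of \cite{kpr}, in the form stated in \cite{blr}. For each $h$ there is a constant $\alpha_h$ with the following property. For every $\delta>0$, a graph without a complete minor on $h$ vertices has a random partition into sets of diameter at most $\delta$ in the graph distance, such that each ball of radius $\delta/\alpha_h$ lies within one part with probability at least $1/2$.

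Take $\delta=\sqrt\Sigma/4$ and give the parts independent random signs. Let $f_k$ be half the distance from $k$ to the complement of its part, multiplied by the sign of that part. Then $f$ is Lipschitz. The pairs in \eqref{far} lie in different parts, so each of them has $\EE(f_k-f_\ell)^2\ge\delta^2/(4\alpha_h^2)$. By \eqref{far}, the expected variance of $f$ is at least $\Sigma/(C\alpha_h^2)$. Hence $\Gamma\le C\alpha_h^2$. \hfill$\blacksquare$

\section{Completion of the Proof of Theorem~\ref{lower}}\label{app-lower}

We adapt the technique of flattening a function near zero and rotating it at random \cite{woodworth,carmon}. Fix $t$ and $Q$, and let $\varrho=\omega^7e^{-t/T}$.

\emph{Step 1: flattening.} For $j\ge0$, let $b_{k,j}$ be the unit vector along $e_{f_k+j}+e_{f_k-j}$. For fixed $k$, these vectors form an orthonormal basis of the range of $(I+Z_k)/2$. For $n_1\ge\Delta+t$ and $\delta>0$, put
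\begin{equation}\label{flat}
\begin{aligned}
g_k(w)&=\frac12\|w\|^2-\frac12\sum_{j=0}^{n_1}\big(|\ip{b_{k,j}}w|-\delta\big)_+^2,\\
J_k'(w)&=u_k\Big(\frac12\|w\|^2+(\kappa-1)g_k(w)-\ip{e_0}w\Big).
\end{aligned}
\end{equation}
The function $g_k$ is nonnegative and convex, and its gradient is $1$-Lipschitz. The choice $n_1=\infty$, $\delta=0$ would give back \eqref{hard}.

Taking $n_1$ large and then $\delta$ small makes $\|\sum_k\nabla J_k'(w^o)\|\le\varrho/2$. By strong convexity, the minimizer $w'$ of $\sum_kJ_k'$ then satisfies $\|w'-w^o\|\le\varrho/2$. It is supported on $|j|\le n_0\define n_1+\Delta$. By Lemma~\ref{tail}, the part $w'_{\rm out}$ of $w'$ outside $\mathcal I_{1,t}$ has norm at least $\varrho/2$.

\emph{Step 2: rotation.} Let $O$ map $\{e_j:|j|\le n_0\}$ to a uniformly random orthonormal family in $\RR^M$. From now on we regard \eqref{flat} as defined on $\RR^M$, with $Ob_{k,j}$ and $Oe_0$ in place of $b_{k,j}$ and $e_0$. To allow queries of arbitrary norm, fix $B>\|w'\|$ and replace $g_k$ in $J_k'$ by
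\[
\widehat g_k(w)=\min_v\ \{g_k(v)+B\|w-v\|\}.
\]
The conjugate of $\widehat g_k$ is the conjugate of $g_k$ restricted to the ball of radius $B$. So $\widehat g_k$ is convex, and its gradient is $1$-Lipschitz and has norm at most $B$. Also, $\nabla\widehat g_k(w)=\nabla g_k(v)$ for any minimizer $v$, and $v=w$ is a minimizer whenever $\|\nabla g_k(w)\|\le B$. The gradients at $0$ and at $Ow'$ are therefore unchanged. The resulting problem satisfies Assumption~\ref{ass}, and its solution is $Ow'$.

\emph{Step 3: a surrogate run.} Define $g_{k,i}$ by keeping only the terms $j\le\Delta+i$ in \eqref{flat}, and define $\widehat g_{k,i}$ accordingly. Run the algorithm with the queries of agent $k$ in phase $i$ answered using $\widehat g_{k,i}$. Recall that $\mathcal I_{\ell,i}\subset\mathcal I_{k,i+1}$ for neighbors. By induction, everything that agent $k$ sees through phase $i$ of this run is a function of the seed and of $\{Oe_j:j\in\mathcal I_{k,i}\}$.

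Consider a query $w$ of agent $k$ in phase $i$, and let $v$ attain the minimum that defines $\widehat g_{k,i}(w)$. For an omitted index $j$, orthogonality gives
\[
\ip{Ob_{k,j}}v=\ip{Ob_{k,j}}{\nabla g_{k,i}(v)}=\ip{Ob_{k,j}}{\nabla\widehat g_{k,i}(w)} .
\]
Condition on the seed and on $\{Oe_j:j\in\mathcal I_{k,i}\}$. The last gradient is then fixed and has norm at most $B$. The vector $Ob_{k,j}$ is uniform on the unit sphere of a subspace of dimension at least $M-2n_0-1$. By Chebyshev's inequality and a union bound, all such inner products in the run are smaller than $\delta$ in absolute value, except with probability
\[
\frac{N(t+1)Q\,n_1B^2}{\delta^2(M-2n_0-1)} .
\]
Choose $M$ so that this is at most $1/8$. Outside the exceptional event, $g_k=g_{k,i}$ near each $v$. By convexity, $v$ then also attains the minimum that defines $\widehat g_k(w)$, and the two oracles return the same value and gradient. Hence the true run and the surrogate run coincide with probability at least $7/8$.

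\emph{Step 4: the output.} Condition on the seed and on $\{Oe_j:j\in\mathcal I_{1,t}\}$. The surrogate output of agent $1$ is then fixed, and so is $O(w'-w'_{\rm out})$, while $Ow'_{\rm out}$ is symmetrically distributed. With probability at least $1/2$, this output is therefore at distance at least $\|w'_{\rm out}\|\ge\varrho/2>\omega^8e^{-t/T}$ from $Ow'$. In the true run, the same event has probability at least $3/8$. For some fixed $O$, it thus has probability at least $3/8$ over the seed alone. \hfill$\blacksquare$

\end{document}
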